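# A Short Convergence Proof for Sampling Trees from Forests

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Chung, Fang, Gildea, and Štefankovič that their Gibbs sampler converges to any desired positive distribution over the trees of a finite forest. Like the original proof, ours requires that resampling a node leave that node's position in the sampling schedule unchanged. Depth-first and breadth-first schedules have this property, and we show by example that it cannot be omitted from the theorem. The proof consists of one variance identity and one counting step. It needs no argument for detailed balance, irreducibility, or aperiodicity, and uses no result from the theory of Markov chains.

## 1. Introduction

Gibbs samplers for Tree Substitution Grammars (TSGs) learn rules by cutting given trees into fragments (Cohn, Goldwater, and Blunsom 2009; Post and Gildea 2009). Chung et al. (2014) allow the tree itself to vary within a forest. Their sampler sweeps down the current tree and redraws the hyperedge at each node, weighting the alternatives by a product of node degrees. Peng and Gildea (2014) develop a type-based sampler in the same setting.

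Theorem 1 of Chung et al. states that the sampled tree converges to the desired distribution. Their proof, which is the only one we know of, studies a Markov chain on assignments to all nodes of the forest. They construct a distribution on these assignments with the right marginal, verify detailed balance for each step, show that the chain of sweeps is aperiodic and irreducible, and apply the convergence theorem for finite Markov chains.

In this article, we compute the limiting probability of a tree directly. After dividing the probability of each assignment by the weight that the sampler gives it, every step becomes an averaging operation. Repeated averaging equalizes the values of assignments that differ at one node of their tree, and a count then gives the theorem.

Both ingredients have precedents. Viewing Gibbs updates as averages, or orthogonal projections, goes back to Amit (1991); see also Diaconis, Khare, and Saloff-Coste (2010) and Chlebicka, Łatuszyński, and Miasojedow (2023). The telescoping sum in our lemma is the one behind Kakutani's lemma on products of projections, as presented by Netyanun and Solmon (2006) and Ginat (2018). The product of degrees plays the same part in our count as in the estimator of Knuth (1975). Our contribution is to combine the two, so that one never has to determine which assignments can be reached from which. Forré (2026) also avoids irreducibility and aperiodicity, for general chains, but starts from an invariant distribution and a positivity condition that would have to be verified here.

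Section 2 defines the sampler, proves the theorem, and extends it to composed rules. Section 3 compares the two proofs and explains the condition on the schedule.

## 2. Convergence of the Sampler

Consider first the example forest of Chung et al. Its root has two incoming hyperedges, A and B. There is one tree under A, while B leads to two nodes with two choices each, giving four more trees. Of the eight ways to choose a hyperedge at every node, four produce the tree under A, and one produces each of the other trees. Multiplying the numbers of choices at the nodes of a tree gives 2 for the tree under A and 8 for each of the others. This product exactly offsets the unequal representation of the trees, since $4\cdot 2=1\cdot 8$. Our proof ends with the same count in an arbitrary forest.

### 2.1 The Sampling Algorithm

A **forest** is a finite acyclic hypergraph with a root, in which each node $n$ has $\deg(n)\ge 1$ incoming hyperedges. We omit terminal symbols, so a hyperedge may have no tail nodes. A **state** $z$ chooses an incoming hyperedge $z_n$ at every node $n$. Following these choices down from the root gives a tree $\tau(z)$, and the trees of the forest are those obtained in this way. Thus $\tau(z)=t$ exactly when $z$ agrees with $t$ at all nodes of $t$.

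Let $P$ be the desired distribution, with $P(t)>0$ for every tree $t$. To **update** $z$ at a node $n\in\tau(z)$, the sampler chooses among the states $y$ that agree with $z$ outside $n$, with probability proportional to

$$P(\tau(y))\prod_{u\in\tau(y),\ u\text{ below }n}\deg(u) \tag{1}$$

where "below" refers to the forest. This is Equation (6) of Chung et al. Whether a node that is not below $n$ belongs to $\tau(y)$ does not depend on $y_n$. Including these nodes in the product therefore only contributes a common factor, and the update chooses $y$ with probability proportional to

$$W(y)=P(\tau(y))\prod_{u\in\tau(y)}\deg(u)>0. \tag{2}$$

A **schedule** lists, for each state $z$, the nodes of $\tau(z)$ in some order $v(z,1),\dots,v(z,|\tau(z)|)$. It is **top–down** if ancestors precede their descendants. We call it **stable** if an updated node keeps its position:

$$y\text{ agrees with }z\text{ outside }v(z,i)\quad\Longrightarrow\quad v(y,i)=v(z,i). \tag{3}$$

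Chung et al. use (3) as a property of their top–down schedules in the proof of their Lemma 1; we make it an explicit hypothesis (see Section 3.2). It holds for every traversal that selects its next node from the hyperedges at the nodes already listed, including depth-first and breadth-first traversal.

Let $N$ be the number of nodes in the forest. The sampler repeats the following sweep.

**Algorithm 1** One sweep of the sampler of Chung et al. (2014).

```
for i = 1, ..., N do
    if i ≤ |τ(z)| then update z at node v(z, i)
end for
```

The original loop exits as soon as $i>|\tau(z)|$. Ours idles from that point on, which has the same effect and gives every sweep exactly $N$ steps.

### 2.2 Averaging and Counting

Start from any distribution over states. Let $Z_k$ be the state after $k$ steps, counted across sweeps, and define

$$f_k(z)=\frac{\Pr(Z_k=z)}{W(z)}.$$

All limits below are taken as $k\to\infty$, with the forest fixed.

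**Lemma 1**
Suppose that $P$ is positive and the schedule is stable. If $y$ differs from $z$ only at one node of $\tau(z)$, then $f_k(y)-f_k(z)\to0$.

**Proof**
Let $B_i(z)$ be the set of states among which step $i$ of a sweep chooses when started at $z$. It consists of the states that agree with $z$ outside $v(z,i)$, or of $z$ alone if the step is idle. By (3), $B_i(y)=B_i(z)$ for all $y\in B_i(z)$, so for each $i$ these sets partition the states into blocks.

A step stays within its block and chooses in proportion to $W$. If $B$ is the block containing $z$ at the $k$th step, then

$$f_k(z)=\frac{\Pr(Z_{k-1}\in B)}{\sum_{x\in B}W(x)}=\frac{\sum_{x\in B}W(x)f_{k-1}(x)}{\sum_{x\in B}W(x)}. \tag{4}$$

Thus, on each block, $f_k$ is the weighted mean of $f_{k-1}$. The usual formula for the variance, summed over the blocks, gives

$$\sum_x W(x)\bigl(f_{k-1}(x)-f_k(x)\bigr)^2=\sum_x W(x)f_{k-1}(x)^2-\sum_x W(x)f_k(x)^2.$$

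The right-hand side telescopes, so the sum of the left-hand side over all $k$ is at most $\sum_x W(x)f_0(x)^2$. Hence $f_k(x)-f_{k-1}(x)\to0$ for every state $x$.

Now let $y$ differ from $z$ only at $v(z,i)$. By (4), the difference $f_k(y)-f_k(z)$ is zero after step $i$ of every sweep. A sequence that vanishes once every $N$ terms, and whose increments tend to zero, tends to zero. ■

**Theorem 1 (Chung et al. 2014)**
Let $P$ be positive on all trees of the forest, and let the schedule be stable. Then, from any initial distribution, repeated sweeps of Algorithm 1 give $\Pr(\tau(Z_k)=t)\to P(t)$ for every tree $t$.

**Proof**
List the nodes of $t$ as $n_1,\dots,n_m$, ancestors first. Let $C_j$ be the set of states that agree with $t$ at $n_1,\dots,n_j$. Then $C_0$ contains all states, and $C_m=\{z:\tau(z)=t\}$.

Every state in $C_{j-1}$ arises exactly once by taking some $z\in C_j$ and setting its hyperedge at $n_j$ to one of the $\deg(n_j)$ possible values. Here $n_j\in\tau(z)$, because $z$ agrees with $t$ at the ancestors of $n_j$. So Lemma 1 gives

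$$\sum_{z\in C_{j-1}}f_k(z)=\deg(n_j)\sum_{z\in C_j}f_k(z)+o(1).$$

Chain these equations for $j=1,\dots,m$ and multiply by $P(t)$. On $C_m$ we have $W(z)=P(t)\prod_j\deg(n_j)$, so

$$P(t)\sum_z f_k(z)=\sum_{z\in C_m}W(z)f_k(z)+o(1)=\Pr(\tau(Z_k)=t)+o(1). \tag{5}$$

Summing (5) over the finitely many trees shows that $\sum_z f_k(z)\to1$. With this, (5) is the claim. ■

### 2.3 Composed Rules

To learn TSG rules, Chung et al. add a binary variable at each node to mark rule boundaries, and give this variable degree 2. Now $P$ is a positive distribution over segmented trees. The products in (1) and (2) run over the variables of both kinds at the indicated nodes, and the schedule lists all variables of the current tree.

A hyperedge update chooses in proportion to $W$, as before. A boundary update chooses in proportion to $P$. This is also in proportion to $W$, because moving a boundary does not change the product of degrees. The proofs of Section 2.2 therefore apply with "variable" in place of "node", where the variables of $t$ are listed with those at ancestors first. The sampler converges to $P$ for every stable schedule of the variables. This includes the breadth-first schedule that Chung et al. implement, which updates the hyperedge and then the boundary at each node.

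## 3. Comparison with the Original Proof

### 3.1 Steps That Are No Longer Needed

Lemma 1 takes the place of the detailed balance calculation, the aperiodicity argument, and the Markov chain convergence theorem. The count in Theorem 1 takes the place of both the construction of the stationary distribution and the irreducibility argument. In particular, we never need to steer the sampler through a sequence of sweeps to a prescribed state. We also do not use that the schedule is top–down, or that every node belongs to some tree. Without the latter property, the chain on states can be reducible. Like the statement of the original theorem, our result gives no rate of convergence.

The original proof also identifies the limiting distribution of the whole state. This is not needed for the theorem, but it follows from Lemma 1 when every node belongs to some tree. Suppose that $y$ and $z$ differ only at $n$, and take a path from the root to $n$ in some tree. In both states, reset the hyperedges above $n$ to follow this path, one at a time from the top. Each change is at a node of the current tree, and the two resulting states differ only at $n$, which now lies in their trees. Hence $f_k(y)-f_k(z)\to0$. Changing one node at a time extends this to all pairs of states. Since $\sum_z f_k(z)\to1$ and there are $\prod_n\deg(n)$ states,

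$$\Pr(Z_k=z)\to\frac{W(z)}{\prod_n\deg(n)}=P(\tau(z))\prod_{n\notin\tau(z)}\frac1{\deg(n)}.$$

This is the distribution in Equation (2) of Chung et al.

### 3.2 The Condition on the Schedule

Chung et al. describe a top–down ordering by requiring that ancestors come first, and then use (3) in their proof. The first property does not imply the second, and the theorem would be false if only the first were assumed.

To see this, let the root $r$ have a single hyperedge, with tail nodes $a$ and $b$. Give each of $a$ and $b$ two hyperedges, labeled 0 and 1, with no tail nodes. Let $P$ be uniform on the four trees, so that every update at $a$ or $b$ is a fair coin toss. Use the order $(r,a,b)$ when $z_a=0$ and the order $(r,b,a)$ when $z_a=1$. Both orders put ancestors first.

A sweep starting with $z_a=1$ updates $b$ and then $a$, and ends with $z_a=1$ with probability $1/2$. A sweep starting with $z_a=0$ updates $a$ at step 2. If the result is 1, then $a$ moves to position 3 and is updated again, so this sweep ends with $z_a=1$ with probability $1/4$. A sweep therefore changes $p=\Pr(z_a=1)$ to

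$$\frac p2+\frac{1-p}4=\frac{1+p}4,$$

and $p$ converges to $1/3$ instead of $1/2$. Thus stability, which both proofs use, cannot be omitted.

## 4. Conclusion

We have proved that the forest sampler of Chung et al. converges to any positive target distribution under any stable schedule, with or without composed rules. The argument uses two facts about the sampler. Each step averages the ratio of probability to weight over a block of states, and the product of degrees in the weight offsets the number of states that represent each tree.

## References

Amit, Yali. 1991. On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *Journal of Multivariate Analysis*, 38(1):82–99.

Chlebicka, Iwona, Krzysztof Łatuszyński, and Błażej Miasojedow. 2023. Solidarity of Gibbs samplers: The spectral gap. arXiv:2304.02109.

Chung, Tagyoung, Licheng Fang, Daniel Gildea, and Daniel Štefankovič. 2014. Sampling tree fragments from forests. *Computational Linguistics*, 40(1):203–229.

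Cohn, Trevor, Sharon Goldwater, and Phil Blunsom. 2009. Inducing compact but accurate tree-substitution grammars. In *Proceedings of NAACL-HLT*, pages 548–556, Boulder, CO.

Diaconis, Persi, Kshitij Khare, and Laurent Saloff-Coste. 2010. Stochastic alternating projections. *Illinois Journal of Mathematics*, 54(3):963–979.

Forré, Patrick. 2026. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

Ginat, Omer. 2018. The method of alternating projections. arXiv:1809.05858.

Knuth, Donald E. 1975. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29(129):121–136.

Netyanun, Anupan and Donald C. Solmon. 2006. Iterated products of projections in Hilbert space. *American Mathematical Monthly*, 113(7):644–648.

Peng, Xiaochang and Daniel Gildea. 2014. Type-based MCMC for sampling tree fragments from forests. In *Proceedings of EMNLP*, pages 1735–1745, Doha.

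Post, Matt and Daniel Gildea. 2009. Bayesian learning of a tree substitution grammar. In *Proceedings of ACL-IJCNLP (Short Papers)*, pages 45–48, Singapore.
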